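# The Rollout Complexity of Highway Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy reinforcement learning (RL) must carry delayed rewards backward without corrupting the optimal value function $Q^*$. The highway gate of Wang et al. (2024) does this by keeping the larger of the 1-step and $n$-step expected returns. The resulting operator contracts to $Q^*$ with modulus $\gamma$, the discount factor. A model-free learner sees only finitely many rollouts, and that case was left open. We determine how much of the guarantee survives. Among all bounded targets that use $m$ rollouts and whose mean falls at most $\varepsilon$ below the gate, the best modulus for large $m$ is
$$\gamma+\Gamma\exp\!\big(-(\pi^2/8+O(\varepsilon))\,m\varepsilon^2\big),\qquad \Gamma=\gamma+\dots+\gamma^{n-1}.$$
Thus, as $\gamma\to1$, contraction takes $(8/\pi^2+O(\varepsilon))\,\varepsilon^{-2}\ln\frac{\Gamma}{1-\gamma}$ rollouts per update. The optimal gate takes slightly negative values, which lets it beat the exponent $1/2$ of hypothesis testing. Our construction gives a Highway Q-Learning algorithm that converges almost surely in stochastic environments. For a broad class of targets, we also show that too few rollouts prevent convergence itself.

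## 1 Introduction

Delayed rewards are hard for one-step methods, which move information backward by one transition per update. Multi-step returns move it faster, but they inherit the mistakes of the policy that collected the data. Wang et al. (2024) resolve this conflict with the *highway gate*, which uses the $n$-step expected return only when it exceeds the 1-step expected return. Their Highway Operator is a $\gamma$-contraction to $Q^*$ for every lookahead depth and every behavioral policy.

That theorem concerns exact expectations. Their model-free algorithms substitute sample averages, and they name the analysis of this case as future work. A maximum of sample averages is known to be biased upward, and recent multi-step methods bound such bias without removing it (Abraham et al., 2026). We ask whether *any* target computed from $m$ rollouts can keep both the speed and the safety of the gate. To our knowledge, neither such a target nor a lower bound on $m$ was known. We make three contributions.

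1. We prove a lower bound on the contraction modulus of every bounded sampled target that keeps up with the gate. The target may be nonlinear and randomized, and it may know the behavioral policy. No finite $m$ recovers the modulus $\gamma$. See Section 3.
2. We construct a simple *split gate* that is optimal up to a constant factor in $m$, and a *filtered gate* that also attains the leading constant. See Section 4.
3. We prove almost sure convergence to $Q^*$ with $O(\varepsilon^{-2}\ln\frac{2}{1-\gamma})$ rollouts per update. For Lipschitz targets built from temporal-difference (TD) errors and action gaps, this order is necessary already at $n=2$. See Section 5.

## 2 Preliminaries

We consider finite Markov decision processes (MDPs) with bounded rewards and discount factor $\gamma\in(0,1)$. The Bellman Optimality Operator is $\mathcal B$, and $\|\cdot\|$ is the supremum norm. For a value function (VF) $Q$, let $V(s)=\max_aQ(s,a)$. We fix a finite lookahead depth $n\ge2$ and put $\Gamma=\sum_{t=1}^{n-1}\gamma^t$.

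An *instance* consists of an MDP, a behavioral policy $\beta$, a VF $Q$ and a pair $(s,a)$. A *rollout* starts with $(s_0,a_0)=(s,a)$ and follows $\beta$ until it reaches $s_n$. Define
$$G_t=\sum_{j<t}\gamma^jr_j+\gamma^tV(s_t),\qquad X=G_n-G_1,\qquad \mu=\mathbb EX .$$
An instance is *normalized* if $|G_t-G_1|\le1$ almost surely for $1\le t\le n$. This only fixes the unit in which values are measured.

**Highway Operator.** Since $\mathbb EG_1=\mathcal BQ(s,a)$, the operator of Wang et al. (2024) is
$$\mathcal GQ(s,a)=\max\{\mathbb EG_1,\mathbb EG_n\}=\mathcal BQ(s,a)+\mu^+ .$$
Their Theorem 3 gives $\|\mathcal GQ-Q^*\|\le\gamma\|Q-Q^*\|$.

**Definition 1.** An *$m$-rollout backup* computes a target $T$ from $Q$, $\beta$, $(s,a)$, $m$ independent rollouts and internal randomness. Let $\bar G_1$ be the average of $G_1$ over the rollouts. The following properties must hold on every normalized instance.

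- The backup is *$\varepsilon$-fast* if $\mathbb ET\ge\mathcal GQ(s,a)-\varepsilon$.
- It is *$B$-bounded* if $\mathbb E|T-\bar G_1|\le B$.
- It has *modulus $\xi$* if $|\mathbb ET-Q^*(s,a)|\le\xi\|Q-Q^*\|$.

A finite modulus makes $Q^*$ an exact fixed point. Every $\xi$-contraction with fixed point $Q^*$ has modulus $\xi$. The Q-Learning backup has modulus $\gamma$, but it is not $\varepsilon$-fast for any $\varepsilon<1$.

Unless stated otherwise, $0<\varepsilon\le1/400$ and $B\ge1$. Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute. Proofs are in Appendix A.

## 3 The Leakage Issue of Sampled Highway Gates

When $\mu\le0$, the exact gate is closed and returns $\mathcal BQ(s,a)$. A sampled gate *leaks* if its mean differs from this value. We first examine the *empirical gate* $T=\max\{\bar G_1,\bar G_n\}$, which Highway Q-Learning uses.

**MDP Example 1.** There is one state and one action. Rewards are independent fair signs $\pm1$, so $Q^*=0$.

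**Proposition 1.** *In MDP Example 1 with $n=2$, the mean operator of the empirical gate has a unique fixed point, which is at least $\gamma/\big((1-\gamma^2)\sqrt{12m}\big)$.*

The empirical gate is therefore never exact. As $\gamma\to1$, it needs $\Omega((1-\gamma)^{-2})$ rollouts even to keep its error constant.

**Every fast backup leaks.** The next example applies to all backups.

**MDP Example 2.** The states are $s_0,\dots,s_n$, and $s_n$ is absorbing with zero rewards. The actions are *go* and *stop*. Both lead from $s_0$ to $s_1$ with reward 0. There are parameters $u\in[-1,1]$, $v\in\mathbb R$ and $\rho\in(0,1/\gamma]$. At $s_t$, for $1\le t<n$:

- With probability $\rho\gamma^t$, *go* moves to $s_n$ and pays $\pm\gamma^{-t}$, where the sign has mean $u$. Otherwise it moves to $s_{t+1}$ and pays 0.
- *Stop* moves to $s_n$. It pays $v$ if $t=1$ and 0 otherwise.

The behavioral policy always goes, $Q\equiv0$, and the updated pair is $(s_0,\text{go})$.

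The rollouts never reveal $v$. For $u\le0$, an adversary can choose $v$ so that the 1-step backup already has error $\gamma\|Q-Q^*\|$, with either sign. Any leak adds to this error. The mean target must therefore be tiny for all $u\le0$, and yet rise once $u$ passes $\varepsilon$.

**Theorem 1.** *If a $B$-bounded, $\varepsilon$-fast, $m$-rollout backup has modulus $\xi$, then $\xi>\gamma$. Moreover, for every $w\in[\varepsilon,1/4]$,*
$$\ln\frac{\Gamma}{\xi-\gamma}\;\le\;\frac{\pi^2}{8}(1+Cw)\,m\varepsilon^2+\frac Cw\ln\frac B\varepsilon .$$

Taking $w=1/4$ shows that even $\xi=1$ requires $m=\Omega(\varepsilon^{-2}\ln\frac{\Gamma}{1-\gamma})$, once $\Gamma/(1-\gamma)$ exceeds a fixed power of $B/\varepsilon$.

## 4 Highway Reinforcement Learning from Rollouts

We first make the leak vanish at $Q^*$. We then make it as small as Theorem 1 allows.

### 4.1 Safe Learning with a Split Gate

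Define the discounted TD errors and action gaps
$$d_t=\gamma^t\big(r_t+\gamma V(s_{t+1})-Q(s_t,a_t)\big),\qquad c_t=\gamma^t\big(V(s_t)-Q(s_t,a_t)\big)\ge0 .$$
For $t\ge1$ they satisfy $G_{t+1}-G_t=d_t-c_t$.

We add up TD errors until the gaps exhaust a budget of 2. If $c_1+\dots+c_{n-1}\le2$, set every $p_t=1$. Otherwise let $j$ be the first index with $c_1+\dots+c_j>2$. Set $p_t=1$ for $t<j$, $p_j=(2-\sum_{1\le t<j}c_t)/c_j$, and $p_t=0$ for $t>j$. Let
$$Z=\sum_{t=1}^{n-1}p_td_t .$$

The *split gate* with threshold $\theta>0$ holds out one rollout, whose value of $Z$ we call $Z_0$. With $\bar X$ and $\bar Z$ averaged over the other rollouts, it returns
$$T=\bar G_1+\hat\lambda Z_0,\qquad \hat\lambda=\frac{(\bar X-\theta)^+}{\max\{\bar Z,\theta\}} .\tag{1}$$
At $Q=Q^*$ we have $\mathbb EZ_0=0$, so opening the gate by mistake causes no bias. Elsewhere, $\hat\lambda$ rescales the TD errors to the size of the highway gain.

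**Theorem 2.** *Let $0<\varepsilon\le1$, $\theta=\varepsilon/2$ and $m-1\ge144/\varepsilon^2$. The split gate is $\varepsilon$-fast, satisfies $|T-\bar G_1|\le3$, and has modulus $\gamma+2\Gamma e^{-(m-1)\varepsilon^2/32}$.*

**Remark 1.** The Highway Optimality Operator of Wang et al. also maximizes over $J$ pairs of a policy and a depth at most $n$. Use $m$ rollouts for each pair, and apply (1) only to the pair with the largest $\bar X$. If $m-1\ge288\ln(2J)/\varepsilon^2$, the mean target is at most $\varepsilon$ below that operator, and the modulus is $\gamma+2J\Gamma e^{-(m-1)\varepsilon^2/32}$.

### 4.2 Optimal Leakage with a Filtered Gate

A gate with values in $[0,1]$ is a randomized test. Suppose that $X=\pm1$ and that the gate's mean at $\mu=\varepsilon$ stays bounded away from zero. By the Chernoff–Stein lemma, its mean at $\mu=0$ is at least $\exp(-m(\varepsilon^2/2+O(\varepsilon^4))-o(m))$. To reach the exponent $\pi^2/8$, we add small signed corrections that cancel the false openings in expectation.

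Put $b=\varepsilon^2$ and $\ell=\varepsilon-3b$. Let $f$ be the continuous trapezoid that equals 1 on $[2b,1]$ and 0 outside $[b,2]$. Write $f(x)=\int\hat f(k)e^{ikx}dk$, where $\hat f\in L^1$. For a block of $m_1$ rollouts, set
$$\nu=\frac{m_1}{1+3\varepsilon},\qquad \Lambda=\frac{\pi^2\ell^2\nu^2}{8m_1},\qquad K=\frac{4\Lambda}{\pi\ell}.$$
For $\operatorname{Re}w>0$, and by continuity on the imaginary axis, define
$$\Theta(w)=\frac2\pi\big(w+(1+w^2)\arctan w\big)-w^2,\qquad H(w)=e^{-\Lambda\Theta(w/K)} .$$
Draw $N\sim\mathrm{Poisson}(\nu)$. Set $W=0$ if $N>m_1$, and otherwise
$$W=\int_{-K}^{K}\hat f(k)\,H(ik)\prod_{j=1}^{N}\Big(1+\frac{ikX_j}{\nu}\Big)\,dk .\tag{2}$$
This number is real by conjugate symmetry.

The *filtered gate* holds out one rollout for $Z_0$. It computes $\hat\lambda$ from $\lceil\sqrt m\rceil$ further rollouts, with $\theta=\varepsilon-b$. It divides the rest into two equal blocks, discarding at most one, and computes independent copies $W,W'$ of (2). Its target is
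$$T=\bar G_1+WW'\hat\lambda Z_0 .$$

**Theorem 3.** *For $m\ge m_0(\varepsilon)$ and all $\gamma$ and $n$, the filtered gate is $\varepsilon$-fast, satisfies $|T-\bar G_1|\le4$, and has modulus $\gamma+\Gamma\exp\big(-\frac{\pi^2}{8}(1-C\varepsilon)m\varepsilon^2\big)$.*

### 4.3 Comparison with the Exact Highway Operator

Fix $B\ge4$. Let $\xi^*$ be the infimum of the moduli of all $B$-bounded, $\varepsilon$-fast, $m$-rollout backups.

**Corollary 1.** *1) For $m\ge m_0(\varepsilon,B)$ and all $\gamma$ and $n$,*
$$\xi^*=\gamma+\Gamma\exp\!\big(-(\pi^2/8+O(\varepsilon))\,m\varepsilon^2\big).$$
*2) For $\gamma\ge\gamma_0(\varepsilon,B)$ and all $n$, the least $m$ with $\xi^*<1$ is*
$$\Big(\frac{8}{\pi^2}+O(\varepsilon)\Big)\frac1{\varepsilon^2}\ln\frac{\Gamma}{1-\gamma}.$$

Since $\gamma\le\Gamma\le\gamma/(1-\gamma)$, very deep lookahead asymptotically costs twice as many rollouts as depth two. Table 1 summarizes the backups.

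| Backup | Rollouts | $\varepsilon$-fast | Modulus |
|---|---|---|---|
| Q-Learning | 1 | no | $\gamma$ |
| Highway Operator | exact expectations | yes | $\gamma$ |
| Empirical gate | $m$ | yes | none finite |
| Split gate | $m$ | yes | $\gamma+2\Gamma e^{-(m-1)\varepsilon^2/32}$ |
| Filtered gate (optimal) | $m$ | yes | $\gamma+\Gamma e^{-(\pi^2/8+O(\varepsilon))m\varepsilon^2}$ |

*Table 1: Speed and safety of the backups, for large $m$.*

## 5 Algorithms

Call an MDP *scaled* if $\|Q^*\|\le1/5$ and every instance on it with $\|Q\|\le1/5$ is normalized. Dividing the rewards by a large enough constant makes any MDP scaled.

**Algorithm 1 (Highway Q-Learning with $m$ rollouts).** For $k=0,1,\dots$:

1. Choose a pair $(s,a)$, a behavioral policy and a step size $\alpha_k\in[0,1]$. These choices may depend on the past.
2. Draw $m$ fresh rollouts, and compute a target $T$ from the table $Q_k$ clipped to $[-1/5,1/5]$.
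3. Set $Q_{k+1}(s,a)=(1-\alpha_k)Q_k(s,a)+\alpha_kT$, and keep the other entries.

The choices in step 1 form a *schedule*. It is *admissible* if, almost surely, the step sizes used at each pair have an infinite sum and a finite sum of squares.

### 5.1 Convergence

**Theorem 4.** *Use the split gate of Theorem 2 with*
$$m-1\ge\varepsilon^{-2}\max\Big\{144,\;32\ln\frac{4\Gamma}{1-\gamma}\Big\}.$$
*On every scaled MDP, for every $Q_0$ and every admissible schedule, $Q_k\to Q^*$ almost surely.*

### 5.2 Failure with Fewer Rollouts

An operator can converge without contracting, so Theorem 1 alone does not show that Theorem 4 needs its logarithm. We now show that it does, for a class of backups.

Let $n=2$. Summarize a rollout by $\omega=(d_0,c_1,d_1)$, which lies in $\Omega=\{c_1\ge0,\ |d_1-c_1|\le1\}$. A backup is *$B$-regular* if $T=\bar G_1+\Phi(\omega_1,\dots,\omega_m)$, where:

- $\Phi:\Omega^m\to[-B,B]$ is $B$-Lipschitz in the supremum norm;
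- $\Phi=0$ whenever $d_1=0$ in all $m$ rollouts.

The empirical gate has $\Phi=\bar X^+$ with $X=d_1-c_1$, and is 2-regular. The split gate has $Z=d_1\min\{1,2/c_1\}$, and is $O(1/\varepsilon)$-regular.

**Theorem 5.** *Let $n=2$, and let an $m$-rollout backup be $B$-regular and $\varepsilon$-fast. Suppose that*
$$\frac1{1-\gamma}\ge(B/\varepsilon)^{C}e^{Cm\varepsilon^2}.$$
*Then there are a scaled three-state MDP, a table $Q_0$ and an admissible schedule such that, with probability at least $2/3$, $\|Q_k-Q^*\|\ge\varepsilon/2$ for all $k$.*

In the proof, an error at one state leaks into a second state, where a self-loop amplifies it. The states then exchange roles. For regular backups with $B$ of order $1/\varepsilon$ and $\gamma\to1$, Theorems 4 and 5 show that $\Theta(\varepsilon^{-2}\ln\frac1{1-\gamma})$ rollouts are necessary and sufficient for convergence under all admissible schedules.

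## 6 Related Work

The gate and its exact analysis are due to Wang et al. (2024). Sampled multi-step returns also serve as lower bounds in He et al. (2017), Tang (2020) and Abraham et al. (2026). The last of these identifies bias in stochastic environments as its main limitation. Daley (2026) and Xu et al. (2026) gate individual transitions, whereas the highway gate compares two expected returns. The closest lower bound is that of Rowland et al. (2020). It bounds a sum of variance, bias and contraction terms for policy evaluation, using pairs that the data rarely visit. Theorem 1 concerns control, and it measures the excess of the modulus over $\gamma$.

The split gate combines two known ideas. One is the separation of selection from evaluation (van Hasselt, 2010). The other is that weighted sums of TD errors preserve the fixed point (Harutyunyan et al., 2016; Munos et al., 2016; Daley et al., 2023). For control without trace cutting, Harutyunyan et al. prove contraction when $\lambda<(1-\gamma)/(2\gamma)$. Our coefficient has to be small only where the exact gate is closed or nearly closed.

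The difficulty of estimating a larger mean without bias is classical (Blumenthal and Cohen, 1968). Complex analysis is used for related statistical extremal problems by Moitra and Saks (2013) and Polyanskiy et al. (2017). Formula (2) combines the Poisson product estimator (see Beskos et al., 2006), Fourier deconvolution (Stefanski and Carroll, 1990) and a minimum-phase filter (Bode, 1945). Using outdated values to defeat an asynchronous iteration goes back to Chazan and Miranker (1969).

## 7 Conclusions

A fixed number of rollouts cannot reproduce the guarantee of the Highway Operator exactly. It can approach that guarantee exponentially fast, with optimal exponent $\pi^2\varepsilon^2/8$ to leading order. A batch size logarithmic in $1/(1-\gamma)$ therefore gives exact convergence, while the empirical gate needs a quadratic batch size even for constant error.

## References

- A. A. Abraham, L. X. Shi, C. Finn. Long-horizon Q-learning: accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.
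- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- S. Blumenthal, A. Cohen. Estimation of the larger of two normal means. *JASA*, 1968.
- H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 1969.
- B. Daley. Gated Q-learning: add off-policy bias to taste. arXiv:2607.28916, 2026.
- B. Daley, M. White, C. Amato, M. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023.
- A. Harutyunyan, M. Bellemare, T. Stepleton, R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
- H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.
- F. He, Y. Liu, A. Schwing, J. Peng. Learning to play in a day: faster deep reinforcement learning by optimality tightening. *ICLR*, 2017.
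- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- R. Munos, T. Stepleton, A. Harutyunyan, M. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- M. Rowland, W. Dabney, R. Munos. Adaptive trade-offs in off-policy learning. *AISTATS*, 2020.
- S. Singh, T. Jaakkola, M. Littman, C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 2000.
- L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- Y. Tang. Self-imitation learning via generalized lower bound Q-learning. *NeurIPS*, 2020.
- Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.
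- H. Xu, P. Srivastava, X. Liu, S. Agarwal, A. Zhang. Horizon-scalable Q-learning. arXiv:2611.10987, 2026.

## Appendix A. Theoretical Analysis

We use two standard results.

**(F1)** (Ransford, 1995, Chapter 4.) Let $F$ be bounded and analytic on a half-plane, or on a disc with a segment removed. Then $\ln|F|$ at any point is at most the integral of its boundary values against harmonic measure at that point.

**(F2)** (Singh et al., 2000, Lemma 1.) On a finite index set, let $\Delta_{k+1}(x)=(1-\alpha_k(x))\Delta_k(x)+\alpha_k(x)F_k(x)$ with admissible step sizes determined by the past. Suppose the $F_k$ have uniformly bounded conditional variances, and $\|\mathbb E[F_k\mid\text{past}]\|\le\xi\|\Delta_k\|$ for a fixed $\xi<1$. Then $\Delta_k\to0$ almost surely.

### A.1 Proofs for Section 3

**Proof of Proposition 1.** The mean operator is $Q\mapsto\gamma\,\mathbb E\max\{Q,\bar r+\gamma Q\}$, where $\bar r$ averages $m$ fair signs. It is a $\gamma$-contraction. At its fixed point, $y=(1-\gamma)Q$ satisfies $y=\gamma\,\mathbb E(\bar r-y)^+$. Hence $y\ge0$ and $y\ge\gamma(\mathbb E\bar r^+-y)$. By Hölder's inequality,
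$$2\,\mathbb E\bar r^+=\mathbb E|\bar r|\ge(\mathbb E\bar r^2)^{3/2}(\mathbb E\bar r^4)^{-1/2}\ge(3m)^{-1/2}.$$
Rearranging gives the claim. ∎

**Lemma A.1.** *Let $dP_u=(1+u\chi)\,dP_0$ for $u\in[-1,1]$, where $\chi\in\{-1,0,1\}$ has mean zero under $P_0$. Let $Y$ be a randomized function of $m$ independent samples, with $\mathbb E_u|Y|\le B$ for all $u$. Then $g(u)=\mathbb E_uY$ is a polynomial, and*
$$|g(\sin z)|\le Be^{m(\operatorname{Im}z)^2/2}\qquad(z\in\mathbb C).$$

*Proof.* We have $g(u)=\mathbb E_0[Y\prod_j(1+u\chi_j)]$. For $z=x+iy$, the identity $|1\pm\sin z|=\cosh y\pm\sin x$ gives
$$|1+\chi\sin z|\le(1+u'\chi)\cosh y,\qquad u'=\sin x/\cosh y\in[-1,1].$$
So $|g(\sin z)|\le(\cosh y)^m\,\mathbb E_{u'}|Y|\le Be^{my^2/2}$. ∎

**Proof of Theorem 1.** Use MDP Example 2 with $\rho=\min\{1/\gamma,\ 2\ln(1/\varepsilon)/\Gamma\}$. Here $G_1=0$ and $G_t\in\{-1,0,1\}$, so the instance is normalized. The mean target $g(u)$ does not depend on $v$, and Lemma A.1 applies with $\chi=X$.

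*Step 1: speed.* A rollout receives no payment with probability $\prod_{t=1}^{n-1}(1-\rho\gamma^t)\le\varepsilon^2$. So $\mu\ge(1-\varepsilon^2)u$ for $u\ge0$. At $u_1=\varepsilon/(1-\varepsilon)$ this gives
$$g(u_1)\ge(1-\varepsilon^2)u_1-\varepsilon=\varepsilon^2 .\tag{3}$$

*Step 2: safety.* Let $u\le0$ and $v=\pm\rho|u|$. Backward induction gives $Q^*(s_t,\text{go})=\rho u$ for $1\le t<n$, with $V^*(s_t)=0$ for $t\ge2$ and $V^*(s_1)=v$. Thus $Q^*(s_0,\text{go})=\gamma v$ and $\|Q-Q^*\|=\rho|u|$. The modulus condition for both signs of $v$ yields $|g(u)|\le(\xi-\gamma)\rho|u|$.

By (3), $g$ is a nonzero polynomial, so $\xi>\gamma$. Write $\max_{[-1,0]}|g|=Be^{-L}$ with $L\ge0$. Then
$$\ln\frac{\Gamma}{\xi-\gamma}\le L+\ln\big(2\ln(1/\varepsilon)\big).\tag{4}$$

*Step 3: a change of variable.* For $h>0$ and $\operatorname{Re}z>0$, let
$$\varphi(z)=\frac h\pi\int_{-1}^1\frac{s\,ds}{s+iz}=\frac{2h}\pi\int_0^1\frac{s^2\,ds}{s^2+z^2}=\frac{2h}{\pi}\Big(1-z\arctan\frac1z\Big).$$
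By the first formula, $\operatorname{Im}\varphi$ is the Poisson integral of $-ht\,\mathbf 1\{|t|<1\}$. In particular $|\operatorname{Im}\varphi|\le h$, so $F(z)=g(\sin\varphi(z))/B$ is bounded and analytic.

By the second formula, $\varphi(it)$ is real and lies in $[-\frac{2h}{3\pi(t^2-1)},0]$ when $|t|>1$. For $|t|\ge1+h$ this interval is contained in $[-1,0]$. Lemma A.1 and the definition of $L$ now give
$$\ln|F(it)|\le\begin{cases}mh^2t^2/2,&|t|<1,\\0,&1<|t|<1+h,\\-L,&|t|\ge1+h.\end{cases}$$

*Step 4: harmonic measure.* Given $w\in[\varepsilon,1/4]$, choose $h$ so that $\varphi(w)=\arcsin u_1$. Then $h=\frac\pi2\varepsilon(1+O(w))$. Harmonic measure at $w$ has density $w/(\pi(w^2+t^2))$. By (F1) and (3),
$$\ln\frac{\varepsilon^2}{B}\le\ln|F(w)|\le\frac{mh^2w}{\pi}-\frac{2L}{\pi}\arctan\frac{w}{1+h}.$$
The arctangent equals $w(1+O(w))$. Therefore
$$L\le\tfrac12mh^2(1+O(w))+O\big(w^{-1}\ln(B/\varepsilon)\big).$$
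Substituting $h$ and using (4) proves the theorem. ∎

### A.2 Proofs for Section 4

All instances here are normalized, and $\zeta=\mathbb EZ$.

**Lemma A.2.** *We have $X\le Z\le3$ and $|\zeta|\le2\Gamma\|Q-Q^*\|$. If $\hat\lambda$ is computed from $m'$ rollouts, then $\hat\lambda\in[0,1]$ and*
$$\big|\zeta\,\mathbb E\hat\lambda-(\mu-\theta)^+\big|\le3/\sqrt{m'} .\tag{5}$$

*Proof.* If the gaps sum to at most 2, then $Z=X+\sum_{t\ge1}c_t\in[X,3]$. Otherwise
$$Z=(1-p_j)(G_j-G_1)+p_j(G_{j+1}-G_1)+2\in[1,3].$$
The weight $p_t\in[0,1]$ is determined by the rollout up to $(s_t,a_t)$. Given that history, $d_t$ has mean $\gamma^t(\mathcal BQ-Q)(s_t,a_t)$. The bound on $\zeta$ follows from $\|\mathcal BQ-Q\|\le2\|Q-Q^*\|$.

Since $\bar Z\ge\bar X$, we have $\hat\lambda\in[0,1]$ and $\hat\lambda\bar Z=(\bar X-\theta)^+$. Hence
$$|\hat\lambda\zeta-(\mu-\theta)^+|\le|\bar Z-\zeta|+|\bar X-\mu| .\tag{6}$$
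Taking expectations gives (5), because $\operatorname{Var}Z\le4$ and $\operatorname{Var}X\le1$. ∎

**Lemma A.3.** *Let $\mathbb ET=\mathcal BQ(s,a)+\lambda\zeta$, where $\lambda$ depends on the instance. Suppose that every instance satisfies $|\lambda|\le\eta$ or $0\le\lambda\zeta\le\mu$. Then the backup has modulus $\gamma+2\Gamma\eta$.*

*Proof.* In the first case, use Lemma A.2 and the contraction of $\mathcal B$. In the second, $\mathbb ET$ lies between $\mathcal BQ(s,a)$ and $\mathcal GQ(s,a)$. Both are within $\gamma\|Q-Q^*\|$ of $Q^*(s,a)$. ∎

**Proof of Theorem 2.** Lemma A.2 gives $|T-\bar G_1|\le3$. By independence, $\mathbb ET=\mathcal BQ(s,a)+\lambda\zeta$ with $\lambda=\mathbb E\hat\lambda$. By (5), $\lambda\zeta$ is within $\varepsilon/4$ of $(\mu-\varepsilon/2)^+$, so the backup is $\varepsilon$-fast.

If $\mu\le\varepsilon/4$, Hoeffding's inequality gives $\lambda\le\Pr(\bar X>\varepsilon/2)\le e^{-(m-1)\varepsilon^2/32}$. If $\mu>\varepsilon/4$, then $\zeta\ge\mu>0$, and so $0\le\lambda\zeta\le(\mu-\varepsilon/2)^++\varepsilon/4\le\mu$. Apply Lemma A.3. ∎

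**Proof of Remark 1.** Let $\hat\jmath$ be the selected pair and $\mu_*=\max_j\mu_j$. The mean correction to $\mathcal BQ(s,a)$ is $\mathbb E[\hat\lambda_{\hat\jmath}\zeta_{\hat\jmath}]$. As in (6), and by the sub-Gaussian maximal inequality,
$$\mathbb E\big|\hat\lambda_{\hat\jmath}\zeta_{\hat\jmath}-(\mu_*-\theta)^+\big|\le\mathbb E\max_j|\bar Z_j-\zeta_j|+\mathbb E\max_j|\bar X_j-\mu_j|\le3\sqrt{\frac{2\ln(2J)}{m-1}}\le\frac\varepsilon4 .$$
This proves the speed claim. It also shows that the pairs with $\mu_j>\varepsilon/4$ together contribute an amount in $[0,\mu_*^+]$. Each other pair contributes at most $2\Gamma e^{-(m-1)\varepsilon^2/32}\|Q-Q^*\|$ in absolute value. Conclude as in Lemma A.3. ∎

**Lemma A.4.** *Fix $\varepsilon$. For every law of $X$ on $[-1,1]$:*

1. *If $\mu\le b$, then $|\mathbb EW|\le2\|\hat f\|_1e^{-\Lambda}$.*
2. *As $m_1\to\infty$, $|W|\le1+o(1)$ and $\mathbb EW=f(\mu-\ell)+o(1)$, uniformly in the data and the law.*

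*Proof.* Direct integration shows that
$$\Theta(w)=\frac1\pi\int_{\mathbb R}\frac{w\min\{t^2,1\}}{w^2+t^2}\,dt .$$
So $\operatorname{Re}\Theta$ is the Poisson integral of $\min\{t^2,1\}$, and $|H|\le1$ on the right half-plane. Since $\Lambda/K^2=m_1/(2\nu^2)$,
$$|H(ik)|=e^{-m_1k^2/(2\nu^2)}\quad(|k|\le K),\qquad |H(ik)|=e^{-\Lambda}\quad(|k|\ge K).\tag{7}$$

1) Let $\mu\le b$. The function $k\mapsto\hat f(k)e^{ik\mu}H(ik)$ is analytic for $\operatorname{Im}k<0$ and continuous up to the real axis. It decays like $|k|^{-2}$ there, because
$$\hat f(k)e^{ik\mu}=-\frac1{2\pi k^2}\int e^{-ik(x-\mu)}f''(dx)$$
and $f''$ is a finite signed measure supported on $x\ge b$. By Cauchy's theorem its integral over $\mathbb R$ is zero. By (7), its integral over $[-K,K]$ is then at most $\|\hat f\|_1e^{-\Lambda}$ in absolute value.

Extend $X_1,\dots,X_{m_1}$ to an infinite independent sequence, and let $\Pi_k$ be the product in (2). The Poisson generating function gives
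$$\mathbb E\Pi_k=e^{ik\mu},\qquad \mathbb E|\Pi_k|^2\le e^{k^2/\nu}.$$
The integral just bounded is therefore the mean of (2) without the cutoff at $N=m_1$. By Cauchy–Schwarz and (7), the cutoff changes this mean by at most $\|\hat f\|_1\Pr(N>m_1)^{1/2}$. The Chernoff bound gives $\Pr(N>m_1)\le e^{-3\varepsilon^2\nu}\le e^{-2\Lambda}$, which proves the claim.

2) Let $S=\nu^{-1}\sum_{j\le N}X_j$, and fix $k$. Since $\Theta(w)=4w/\pi+O(|w|^2)$ near zero, $H(ik)\to e^{-ik\ell}$. Also $\Pi_k-e^{ikS}\to0$, uniformly over all data with $N\le m_1$. For such data and $|k|\le K$, (7) gives $|H(ik)\Pi_k|\le1$.

As $K\to\infty$ and $\hat f\in L^1$, dominated convergence shows that $W-f(S-\ell)\to0$ uniformly on $\{N\le m_1\}$. This bounds $|W|$. The claim about $\mathbb EW$ follows because $f$ is Lipschitz, $\mathbb ES=\mu$, $\operatorname{Var}S\le1/\nu$ and $\Pr(N>m_1)\to0$. ∎

**Proof of Theorem 3.** By independence, $\mathbb ET=\mathcal BQ(s,a)+\lambda\zeta$ with $\lambda=(\mathbb EW)^2\,\mathbb E\hat\lambda\ge0$. Note that $f(\mu-\ell)=1$ whenever $\theta\le\mu\le1$. By (5) and Lemma A.4, all sufficiently large $m$ satisfy
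$$|T-\bar G_1|\le4,\qquad |\lambda\zeta-(\mu-\theta)^+|\le b .$$
The threshold on $m$ depends only on $\varepsilon$. Since $\theta+b=\varepsilon$, the backup is $\varepsilon$-fast.

If $\mu>b$, then $\zeta>0$ and $0\le\lambda\zeta\le(\mu-\theta)^++b\le\mu$. If $\mu\le b$, then $\lambda\le4\|\hat f\|_1^2e^{-2\Lambda}$, where
$$2\Lambda=\frac{\pi^2}{8}\,2m_1\varepsilon^2\Big(\frac{1-3\varepsilon}{1+3\varepsilon}\Big)^2 .$$
Apply Lemma A.3. Since $2m_1/m\to1$, the prefactor is absorbed into the exponent for large $m$. ∎

**Proof of Corollary 1.** Combine Theorem 3 with Theorem 1 at $w=\varepsilon$. The additive term $C\varepsilon^{-1}\ln(B/\varepsilon)$ is at most $m\varepsilon^3$ for large $m$, which gives 1). Since $\Gamma\ge\gamma$, the quantity $\ln\frac\Gamma{1-\gamma}$ tends to infinity uniformly in $n$ as $\gamma\to1$. The additive term is then eventually at most $\varepsilon\ln\frac\Gamma{1-\gamma}$, and the value of $m$ required by Theorem 3 exceeds $m_0(\varepsilon)$. This gives 2). ∎

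### A.3 Proofs for Section 5

**Proof of Theorem 4.** By Theorem 2, the backup has modulus $(1+\gamma)/2$. Clipping makes every instance normalized and every target uniformly bounded. It does not increase the distance to $Q^*$. Apply (F2) to $\Delta_k=Q_k-Q^*$. ∎

**Proof of Theorem 5.** Put $h=1-\gamma$.

*Step 1: two leaks.* Let $g(\mu)=\mathbb E\Phi$ when $\omega_j=(0,10\varepsilon,10\varepsilon+Y_j)$, where the $Y_j=\pm\frac12$ are independent with mean $\mu$. These summaries arise from a normalized two-step episode with rewards $0$ and $Y/\gamma$. In that episode $Q$ equals $-10\varepsilon/\gamma$ at the second pair visited, and 0 at all other pairs, including another action in the same state. Hence $g(2\varepsilon)\ge\varepsilon$.

For complex $|\mu|\le20\varepsilon$, write $2\mu=\sin z$ with $|z|\le41\varepsilon$. Lemma A.1 gives $|g(\mu)|\le Be^{900m\varepsilon^2}$. Apply (F1) at the point $2\varepsilon$, in this disc with one of the segments
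$$I_+=[-9\varepsilon,-8\varepsilon],\qquad I_-=[-12\varepsilon,-11\varepsilon]$$
removed. By scaling, the harmonic measure of each segment is a positive absolute constant. So there are $\mu_\pm\in I_\pm$ and an absolute constant $C_1$ with
$$|g(\mu_\pm)|\ge\eta:=(\varepsilon/B)^{C_1}e^{-C_1m\varepsilon^2}.$$
Take $C=C_1+2$. The hypothesis then gives $h\le\varepsilon^2$ and $3Bh\le\eta/2$. Put $y_\pm=(10\varepsilon+\mu_\pm)/\gamma^2$, so that $\varepsilon\le\pm y_\pm\le2.1\varepsilon$.

*Step 2: the MDP.* There are states $s$ and $s'$, and an absorbing state with zero rewards. Each of $s,s'$ has the following actions.

- *Stay* remains in place and pays 0.
- *Quit* moves to the absorbing state and pays $-1/5$.
- *Jump*$(v,\sigma)$ moves to the other state and pays $v+(Y-\mu_\sigma)/\gamma$, where $Y=\pm\frac12$ has mean $\mu_\sigma$. Here $\sigma\in\{+,-\}$, and $v$ ranges over a finite $h$-net of $[-14\varepsilon,-7\varepsilon]$.

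Their optimal values are $0$, $-1/5$ and $v$, respectively. If $\|Q\|\le1/5$, then $|G_2-G_1|\le\frac12+26\varepsilon+\frac25<1$. So the MDP is scaled.

Write $x=Q(s,\text{stay})$ and $y=Q(s',\text{stay})$. Call a table *ready for $(s,\sigma)$* if:

- $|x|\le3\varepsilon$ and $|y-y_\sigma|\le h$;
- every jump entry is within $h$ of its optimal value;
- all quit entries and all entries of the absorbing state are exact.

In such a table, stay is greedy at both states. Choose $Q_0$ ready for $(s,+)$.

*Step 3: one round.* Round $i\ge1$ starts from a table that is ready for $(s,\sigma)$. Each run of updates to one pair uses the step sizes $\kappa_i/j$ for $j=1,2,\dots$, where $\kappa_i=2^{-i}h/(2B)$. In phases (a) and (b), each run also lasts until its step sizes sum to at least 1.

(a) Update $(s,\text{stay})$ under the policy that always quits. Then $d_1=0$, so $\Phi=0$ and the target is $\gamma x$. Continue until $|x|\le h/2$.

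(b) Under the same policy, update each jump of $s'$ in turn. Again $\Phi=0$, and by (F2) its entry converges to $v+\gamma x$. Stop when the entry is within $h$ of $v$. Then update the quit pairs and the absorbing state, whose entries remain exact.

(c) Update $(s,\text{stay})$ under a policy that plays jump$(v,\sigma)$ at $s$. Before each update, choose $v$ within $h$ of $x-10\varepsilon/\gamma$. While $|x|\le3\varepsilon$, every rollout has
$$d_0=-hx,\qquad |c_1-10\varepsilon|\le2h,\qquad |d_1-10\varepsilon-Y|\le2h .$$
By the Lipschitz property, $\mathbb E[T-x\mid\text{past}]$ is within $3Bh$ of $g(\mu_\sigma)$. So it has the sign $\sigma'$ of $g(\mu_\sigma)$, and absolute value at least $\eta/2$.

Phase (c) *succeeds* when $|x-y_{\sigma'}|\le h$. It *fails* if, before that, the martingale part of the accumulated increments exceeds $\varepsilon$ in absolute value. By the Kolmogorov–Doob inequality, failure has probability at most $2B^2\kappa_i^2/\varepsilon^2\le4^{-i}$.

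Until failure, $\sigma'x\ge-h/2-\varepsilon+\frac\eta2\sum\alpha$, where the sum runs over the steps of this phase. Each update moves $x$ by at most $h$, so $x$ cannot skip the success interval. Unless the phase fails, $x$ therefore stays in $[-3\varepsilon,3\varepsilon]$ and success occurs in finite time. The table is then ready for $(s',\sigma')$. Clipping changes no target in any of the three phases.

*Step 4: iteration.* After each success, exchange $s$ and $s'$ and start the next round. After a failure, continue with any admissible schedule. Without failure, every pair receives total step size at least 1 in every two rounds. The squared step sizes are summable, because each round has a bounded number of runs and $\sum_i\kappa_i^2<\infty$. The schedule is thus admissible.

With probability at least $1-\sum_i4^{-i}=2/3$, no round fails. Throughout each round the entry $y$ is unchanged, and its error is at least $\varepsilon-h\ge\varepsilon/2$. ∎

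## Appendix B. Limitations

Our model assumes independent rollouts from the updated pair. The lower bounds concern a fixed batch size and backups whose only memory is $Q$. They do not cover auxiliary tables, growing batches, or debiasing with an unbounded random sample size (Blanchet and Glynn, *Winter Simulation Conference*, 2015). They are not bounds on the total sample complexity of learning.

The sharp constant concerns contraction toward $Q^*$. It is attained when $m\to\infty$ first and $\varepsilon\to0$ afterward. Theorem 5 concerns convergence itself, but only for regular backups at depth two, under adversarial schedules, and up to a constant factor. We have not evaluated the gates experimentally or with function approximation.
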